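# HOW MANY TOPOLOGICAL DERIVATIVES ARE NEEDED TO SEE A HOLE IN A NETWORK OF ELASTIC STRINGS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a junction of elastic strings of one material and replace its node by a small finite network of that material, with arbitrary topology and cross-sections. We ask how many topological derivatives of the time-harmonic energy can vanish for all boundary data. If the longitudinal and transverse stiffnesses differ, and the junction has at least three edges with linearly dependent directions, the first derivative detects every inclusion other than a lengthwise splitting of the original strings. If the two stiffnesses agree, the answer depends on a polygon inequality. When no cross-section at the junction exceeds the sum of the others, the vanishing of three derivatives forces all of them to vanish, and we identify the inclusions for which this happens. The number three cannot be lowered. When one cross-section does exceed that sum, and the edges of the inclusion may cross or overlap, the first non-vanishing derivative can have any prescribed order.

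*Mathematics Subject Classification.* 34B45, 34A55, 49Q12, 74K05.

*Key words and phrases.* Metric graphs, Steklov–Poincaré maps, topological derivatives, neutral inclusions, star–mesh transformation.

## 1. INTRODUCTION

Topological derivatives guide the design of a structure by measuring the effect of a small hole. For networks of elastic strings they were introduced by Leugering and Sokolowski [15, 16], who replace a multiple node by a subgraph of size $\delta$ and expand the energy in $\delta$. Control problems are treated in this way by Gugat, Qian and Sokolowski [13]. For general operators on graphs with shrinking edges, see Berkolaiko, Latushkin and Sukhtaiev [4] and, for analytic dependence on $\delta$, Borisov [5].

The first-order term in [16] is a quadratic form, an analogue of the polarization matrix. Can a hole be designed so that this form vanishes? If so, how many further terms can be removed? In continuum problems these questions lead to neutral inclusions and enhanced near-cloaking, see Norris and Parnell [18] and Ammari, Kang, Lee and Lim [2]. On a network we compare one star with all finite graphs having the same terminals.

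Several related problems have been studied. In the scalar static case the star–mesh transformation removes a node without changing the response, see Curtis, Ingerman and Morrow [6] and Gernandt and Rohleder [8]. For matrix-valued weights, Guevara Vasquez et al. [10] give criteria for uniqueness almost everywhere when the graph is known. For springs without transverse stiffness and with freely chosen masses, Guevara Vasquez, Milton and Onofrei [11] synthesize every admissible response. Kurasov and Stenberg [14] show that different graphs may have the same scattering matrix. Gu, Norton and Nachbin [9] consider parallel channels between two junctions of matched widths, and show that the leading reflection cancels at all frequencies only if the travel times agree. Our rigidity theorems assume nothing about the topology of the competing graph and use at most three Taylor coefficients of its response at zero frequency.

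Call the index of the first non-vanishing topological derivative the *order* of the inclusion. For strings of one material with free cross-sections we prove the following.

* Suppose that the longitudinal and transverse stiffnesses differ, and that the junction has at least three edges with linearly dependent directions. Then every non-trivial inclusion has order one (Theorem 4.1). This covers all planar junctions of degree at least three and all spatial junctions of degree at least four. In particular, such junctions admit no star–mesh transformation.
* Suppose that the two stiffnesses agree and that no cross-section at the junction exceeds the sum of the others. Then the order is at most three or is infinite, and it is infinite exactly for the covers of the star (Theorem 5.1). Order three is attained at every balanced junction of degree at least three (Example 5.1).
* Suppose that the two stiffnesses agree and that one cross-section exceeds the sum of the others. Then every finite order occurs, if edges may cross or overlap (Theorem 6.1).

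We now fix the notation. Let $d\ge2$. A *network* is a finite connected metric graph $G$ with a constant cross-section $a_e>0$ on each edge $e$ and a continuous placement $X:G\to\mathbb R^d$, which is affine and of unit speed on each edge. Edges may cross or overlap without being joined. We subdivide edges whenever convenient. A prime denotes the derivative in arc length $x$, and $\partial_e$ the derivative at a vertex in the direction into $e$. We put $t=X'$, $dm=a\,dx$ and $V_G=\int_G dm$.

The material is described by two constants $\kappa,\kappa^\perp>0$ through

$$K=\kappa P+\kappa^\perp(I-P),\qquad P=t\otimes t. \tag{1.1}$$

It is *isotropic* if $\kappa=\kappa^\perp$. A time-harmonic displacement $r:G\to\mathbb R^d$ is continuous and satisfies

$$Kr''+\omega^2r=0\ \text{ on the edges},\qquad \sum_{e\ni z}a_eK_e\,\partial_er(z)=0\ \text{ at the free vertices }z. \tag{1.2}$$

For $a\equiv1$ these are the equations of [16], with a single transverse stiffness.

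A *junction* consists of $n\ge2$ strings issuing from the origin, with distinct unit directions $\mathbf e_i$, cross-sections $a_i$ and lengths $\ell_i$. We write $P_i,K_i$ for the matrices (1.1) on the $i$-th string. Fix $\rho_i>0$ and let $S$ be the star with the same directions and cross-sections and with lengths $\rho_i$. An *inclusion* is a network $G$ with marked vertices $v_1,\dots,v_n$, its *terminals*, such that $X(v_i)=\rho_i\mathbf e_i$. The star $S$ is one example.

For small $\delta>0$ we remove the segments $[0,\delta\rho_i]$ from the junction and insert $G$, with lengths scaled by $\delta$ and cross-sections unchanged. We prescribe displacements $u=(u_i)$ at the outer ends, solve (1.2), and consider the energy

$$\mathcal E^\delta(u)=\frac12\int\big(Kr'\cdot r'-\omega^2|r|^2\big)\,dm . \tag{1.3}$$

The unperturbed energy is $\mathcal E^0(u)$. We assume that $\omega^2>0$ is not a Dirichlet eigenvalue of the unperturbed junction or of any one of its strings.

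## 2. STEKLOV–POINCARÉ MAPS FOR INCLUSIONS

For $\lambda$ near zero, the Steklov–Poincaré map of $G$ is the symmetric operator on $(\mathbb R^d)^n$ with quadratic form

$$\Lambda^G(\lambda)[\phi]=\min\Big\{\int_G\big(Kr'\cdot r'-\lambda|r|^2\big)dm:\ r(v_i)=\phi_i\Big\}. \tag{2.4}$$

The associated bilinear form is written $\Lambda^G(\lambda)(\phi,\psi)$. The vector $\Lambda^G(\lambda)\phi$ consists of the forces that must be applied at the terminals.

Let $H\phi$ be the minimizer for $\lambda=0$, and let $\mathcal G$ be the static Green operator with Dirichlet conditions at the terminals. Substituting $r=H\phi+\zeta$ in (2.4) gives a convergent series $\Lambda^G(\lambda)=\sum_k\lambda^k\Lambda_k^G$, with

$$\Lambda_0^G[\phi]=\int K(H\phi)'\cdot(H\phi)'dm,\quad \Lambda_1^G[\phi]=-\int|H\phi|^2dm,\quad \Lambda_2^G[\phi]=-\int H\phi\cdot\mathcal GH\phi\,dm. \tag{2.5}$$

The kernel of $\Lambda_0^G$ consists of the translations $(c,\dots,c)$. We denote the orthogonal projection onto them by $\Pi$, and put $\Pi^\perp=I-\Pi$ and $D_k=\Lambda_k^G-\Lambda_k^S$.

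Let $[z]$ be the unit mass at $z\in G$. A *load* is a finitely supported scalar or vector measure $F$ with total mass zero. An edgewise constant field $\sigma$ *carries* $F$ if

$$\int\sigma\cdot\zeta'\,dm=\int\zeta\cdot dF\qquad\text{for all }\zeta\in H^1(G). \tag{2.6}$$

A *potential* of $F$ is a continuous, edgewise affine function $U$ such that $U'$ carries $F$. Equivalently, $F(\{z\})=-\sum_{e\ni z}a_e\partial_eU(z)$ for all $z$. If $F$ is $\mathbb R^d$-valued, a *displacement* of $F$ is such a function $r$ for which $Kr'$ carries $F$. Both exist and are unique up to constants.

We use two standard facts, see [7]. The first is the maximum principle for scalar potentials. The second is Thomson's principle: among the fields carrying $F$, the minima

$$R(F)=\min\int|\sigma|^2dm,\qquad C(F)=\min\int K^{-1}\sigma\cdot\sigma\,dm \tag{2.7}$$

are attained only at $\sigma=U'$ and at $\sigma=Kr'$, respectively. Moreover, $C(F)=\int r\cdot dF$.

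**Definition 2.1.** An inclusion $G$ *splits into arms* if there are a probability measure $\mu$, with finite support $Z$ containing no terminal, and functions $s_1,\dots,s_n\ge0$ such that

1. $s_i$ is a potential of $a_i([v_i]-\mu)$, with $s_i(v_i)=\rho_i$ and $s_i=0$ on $Z$;
2. the sets $G_i=\{s_i>0\}$ are pairwise disjoint.

In this case we put $\pi=\sum_is_i\mathbf e_i$. We call $G$ a *cover* if $|\pi'|=1$ almost everywhere, and *trivial* if $\pi=X$.

By the maximum principle $s_i\le\rho_i$, so $\pi$ maps $G$ to $S$. Covers are weighted versions of the harmonic morphisms of Urakawa [19] and Baker and Norine [3]. A trivial inclusion lies on $S$ and results from cutting its strings lengthwise into strands. If its placement is injective, it is $S$ itself.

**Lemma 2.1.** *If $G$ is trivial, or if the material is isotropic and $G$ is a cover, then $\Lambda^G=\Lambda^S$.*

*Proof.* Let $r=(r_i)$ solve (1.2) on $S$, with free centre. On $G_i$ we have $|s_i'|=1$ and $K=K_i$. Hence $r\circ\pi$ solves the edge equations on $G$. At a vertex $z\in G_i$, the sum of forces in (1.2) is $K_ir_i'(s_i(z))\sum_ea_e\partial_es_i(z)$. It vanishes unless $z=v_i$, where it has the same value as in $S$. At a vertex with $\pi(z)=0$, the sum is $\mu(\{z\})\sum_ia_iK_ir_i'(0)=0$. Thus $r\circ\pi$ is a solution with the same terminal displacements and forces as $r$. □

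## 3. ASYMPTOTIC ANALYSIS

Let $\phi$ be the vector of displacements at the terminals of the scaled inclusion. The $n$ outer segments contribute

$$\langle A\phi,\phi\rangle-2\langle Bu,\phi\rangle+\langle Au,u\rangle$$

to $2\mathcal E^\delta$. Here, with $k_i=\omega K_i^{-1/2}$ and $L_i=\ell_i-\delta\rho_i$,

$$A=\operatorname{diag}\big(a_iK_ik_i\cot k_iL_i\big),\qquad B=\operatorname{diag}\big(a_iK_ik_i(\sin k_iL_i)^{-1}\big).$$

Both matrices are analytic at $\delta=0$, and $B$ is invertible there. The inclusion contributes $\delta^{-1}\Lambda^G(\delta^2\omega^2)[\phi]$. The nodal conditions are therefore

$$Q_G\phi=Bu,\qquad Q_G=A+\delta^{-1}\Lambda^G(\delta^2\omega^2).$$

Put $J=\Pi+\delta\Pi^\perp$ and $M_G=Q_GJ$. Then $M_G$ is analytic in $\delta$, with value $A\Pi+\Lambda_0^G$ at $\delta=0$. This value is invertible. Indeed, if it annihilates $\phi$, then $\Pi A\Pi\phi=0$. Since $\omega^2$ is not an eigenvalue of the junction, $\Pi\phi=0$. Hence $\Lambda_0^G\phi=0$, and so $\phi=0$.

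As $Q_G$ is symmetric, $Q_G^{-1}=JM_G^{-1}=M_G^{-T}J$. Inserting $S$ leaves the junction unchanged, and consequently

$$2\big(\mathcal E^\delta(u)-\mathcal E^0(u)\big)=\big\langle(Q_S^{-1}-Q_G^{-1})Bu,Bu\big\rangle,\qquad Q_S^{-1}-Q_G^{-1}=M_G^{-T}\,\Xi\,M_S^{-1}, \tag{3.8}$$

where $\Xi=J(Q_G-Q_S)J$ has the expansion

$$\Xi=\sum_{k\ge0}\omega^{2k}\Big(\delta^{2k-1}\Pi D_k\Pi+\delta^{2k}\big(\Pi D_k\Pi^\perp+\Pi^\perp D_k\Pi\big)+\delta^{2k+1}\Pi^\perp D_k\Pi^\perp\Big). \tag{3.9}$$

Since $D_0\Pi=0$, only positive powers of $\delta$ occur. We obtain a convergent expansion

$$\mathcal E^\delta(u)=\mathcal E^0(u)+\sum_{\nu\ge1}\delta^\nu\,\mathcal T_\nu(u).$$

The form $\mathcal T_1$ is the topological derivative of [16, Definition 6.1].

**Definition 3.1.** The *order* $\operatorname{ord}G$ is the least $\nu$ for which the quadratic form $\mathcal T_\nu$ is not identically zero. If there is no such $\nu$, the order is infinite.

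**Theorem 3.1.** *The order of $G$ is the least exponent of $\delta$ attached to a non-zero block in (3.9). It is independent of $\omega$ and of the lengths $\ell_i$, and it is infinite if and only if $\Lambda^G=\Lambda^S$. In particular,*

$$\begin{aligned}
\operatorname{ord}G>1&\iff D_0=0\ \text{ and }\ V_G=V_S,\\
\operatorname{ord}G>2&\iff D_0=0\ \text{ and }\ D_1\Pi=0,\\
\operatorname{ord}G>3&\iff D_0=D_1=0\ \text{ and }\ \Pi D_2\Pi=0.
\end{aligned} \tag{3.10}$$

*Proof.* The matrices $B,M_G,M_S$ are invertible at $\delta=0$, and $Q_S^{-1}-Q_G^{-1}$ is symmetric. So the quadratic form in (3.8) vanishes to the same order as $\Xi$. Different blocks in (3.9) cannot cancel. Finally, (2.5) gives $\Pi D_1\Pi=(V_S-V_G)\Pi/n$. □

## 4. A JUNCTION OF ANISOTROPIC STRINGS

In this section $\kappa\ne\kappa^\perp$. The first step is a test which shows that a load is carried by axial forces alone. Let $\Omega$ range over the standard basis of the skew-symmetric $d\times d$ matrices. For $y\in\mathbb R^d$ we have $\Omega y\perp y$ and $\sum_\Omega|\Omega y|^2=(d-1)|y|^2$.

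**Lemma 4.1.** *Suppose that a load $F$ and a number $c$ satisfy*

$$C(F)=\frac c\kappa,\qquad \sum_\Omega C(\Omega F)=\frac{(d-1)c}{\kappa^\perp}. \tag{4.11}$$

*Then the potential $U$ of $F$ satisfies $U'\parallel t$ on every edge, and $U/\kappa$ is a displacement of $F$.*

*Proof.* The potential of $\Omega F$ is $\Omega U$, so $\sum_\Omega R(\Omega F)=(d-1)R(F)$.

Let $\kappa>\kappa^\perp$, and let $\sigma$ minimize $C(F)$. From $K^{-1}\ge I/\kappa$ we get

$$R(F)\le\int|\sigma|^2dm\le\kappa C(F)=c.$$

From $K^{-1}\le I/\kappa^\perp$ we get $\kappa^\perp C(\Omega F)\le R(\Omega F)$, and summation gives $c\le R(F)$. Equality holds throughout, so $\sigma=U'$ and $\sigma\parallel t$.

Let $\kappa<\kappa^\perp$. Then

$$c=\kappa C(F)\le\kappa\int K^{-1}U'\cdot U'\,dm\le R(F).$$

Now $R(\Omega F)\le\kappa^\perp C(\Omega F)$, which gives $R(F)\le c$. Again $U'\parallel t$.

In both cases $K(U/\kappa)'=U'$. □

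**Theorem 4.1.** *Let $\kappa\neq\kappa^\perp$ and $n\ge3$, and let $\mathbf e_1,\dots,\mathbf e_n$ be linearly dependent. If $\Lambda_0^G=\Lambda_0^S$, then $G$ splits into arms, $X=0$ on $Z$, and $Z$ separates the terminals from one another. Every edge on which $s_i$ is not constant lies on the line $\mathbb R\mathbf e_i$, and*

$$V_G-V_S=\int_G|X'-\pi'|^2\,dm. \tag{4.12}$$

*Consequently, every non-trivial inclusion has order one.*

*Proof.* Put $R_i=\rho_i/a_i$. Since $G$ and $S$ have the same static response, the displacement in $G$ of any load $F=\sum_iF_i[v_i]$ can be normalized so that

$$r(v_i)=R_iK_i^{-1}F_i\quad(i=1,\dots,n),\qquad\text{whence}\qquad C(F)=\sum_iR_iK_i^{-1}F_i\cdot F_i. \tag{4.13}$$

*Step 1: an axial load.* Choose a minimal set $\mathcal I$ of indices for which the directions are dependent. There are non-zero vectors $F_i\parallel\mathbf e_i$, $i\in\mathcal I$, with $\sum_{\mathcal I}F_i=0$, and any $|\mathcal I|-1$ of them are independent. By (4.13), the load $F=\sum_{\mathcal I}F_i[v_i]$ satisfies (4.11) with $c=\sum_{\mathcal I}R_i|F_i|^2$. Its potential thus satisfies $U'\parallel t$. It can be normalized so that $U(v_i)=R_iF_i$ for $i\in\mathcal I$ and $U=0$ at the other terminals.

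The component of $U$ orthogonal to $L=\operatorname{span}\{F_i\}$ has zero load, so it vanishes. Every $y\in L$ has a unique representation $y=\sum_{\mathcal I}y_iF_i$ with $\min_iy_i=0$, and the differences $y_i-y_j$ are linear functions of $y$. Accordingly we write

$$U=\sum_{i\in\mathcal I}p_iF_i,\qquad \min_ip_i=0,\qquad h_{ij}=p_i-p_j.$$

Then $h_{ij}$ is a potential of $[v_i]-[v_j]$, and $p_i(v_l)=R_i\delta_{il}$ for $l=1,\dots,n$. The functions $p_i=\max_jh_{ij}$ are continuous. After subdivision they are affine on each edge.

*Step 2: a matrix-valued potential.* Let $i\ne j$ belong to $\mathcal I$. For $f\in\mathbb R^d$, the field $h_{ij}'f$ carries $([v_i]-[v_j])f$. Hence

$$\big(R_iK_i^{-1}+R_jK_j^{-1}\big)f\cdot f\le\int (h_{ij}')^2\,K^{-1}f\cdot f\,dm.$$

Sum over the standard basis of $\mathbb R^d$. The trace of $K^{-1}$ is the same on all edges, and $\int(h'_{ij})^2dm=R_i+R_j$. The two sums are therefore equal, and so equality holds for each basis vector $f$.

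By uniqueness in Thomson's principle, the corresponding displacements, normalized as in (4.13), are the columns of a matrix function $W$ with $W'=h_{ij}'K^{-1}$. Since $K^{-1}=I/\kappa^\perp+(1/\kappa-1/\kappa^\perp)P$, the function

$$Y_{ij}=\frac{W-h_{ij}I/\kappa^\perp}{1/\kappa-1/\kappa^\perp}$$

satisfies

$$Y_{ij}'=h_{ij}'P,\qquad Y_{ij}(v_i)=R_iP_i,\qquad Y_{ij}(v_l)=0\quad(l\neq i,j). \tag{4.14}$$

For $y\in\mathbb R^d$ and $\eta>0$, the function $Y_{ij}y\cdot y+\eta h_{ij}$ is a potential of $[v_i]-[v_j]$ with respect to the cross-sections $a/((t\cdot y)^2+\eta)$. It is therefore largest at $v_i$. Letting $\eta\to0$, we find $Y_{ij}y\cdot y\le R_i(\mathbf e_i\cdot y)^2$ on $G$. Taking $y\perp\mathbf e_i$ gives the implication

$$Y_{ij}(z)=0\ \text{ and }\ \partial_eh_{ij}(z)>0\quad\Longrightarrow\quad e\parallel\mathbf e_i . \tag{4.15}$$

*Step 3: at each point, at most one $p_i$ is positive.* Call an edge *mixed* if $U'\ne0$ on it and at least two of the $p_i$ do not vanish identically on it. If the assertion fails at some point, follow a path from that point to a terminal. The first edge on which $U$ is not constant is mixed. It thus suffices to exclude mixed edges.

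On $L$ define

$$\Psi(y)=\sum_iy_i+\varepsilon|y|^2,$$

where $\varepsilon>0$ is so small that $2\varepsilon|U||F_j|<1$ on $G$ for all $j\in\mathcal I$. This function is strictly convex, because $\sum_iy_i=\max_j\sum_i(y_i-y_j)$.

Suppose that mixed edges exist, and let $z$ maximize $\Psi\circ U$ on their union. By strict convexity, $z$ is an endpoint of a mixed edge $e^*$, and

$$\partial_{e^*}(\Psi\circ U)(z)<0. \tag{4.16}$$

In particular $U(z)\neq0$.

At a vertex without load we have $\sum_ea_e\partial_eU=0$, and convexity gives $\sum_ea_e\partial_e(\Psi\circ U)\ge0$. If $\Psi\circ U$ decreases into one edge at such a vertex, it must therefore increase into another, and then it increases along the whole of that edge. Repeating this argument, we find a path from $z$ to some $v_i$, $i\in\mathcal I$, along which $\Psi\circ U$ is strictly increasing. The path may consist of $z$ alone.

By the choice of $z$, no edge of the path is mixed. Also, $U$ does not vanish on the path. Hence $p_i$ is the only non-zero coordinate along it. By (4.14),

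$$U(z)=p_i(z)F_i,\qquad p_i(z)>0,\qquad Y_{jk}(z)=0\quad\text{for distinct }j,k\in\mathcal I\setminus\{i\}.$$

Write $\partial_{e^*}U(z)=\sum_{j\ne i}\beta_jF_j$, where $\beta_j=\partial_{e^*}h_{ji}(z)$. If all $\beta_j$ were equal, this vector would be parallel to $F_i$. Then $U$ would stay on the ray through $F_i$ near $z$, and $e^*$ would not be mixed. So $\beta_j>\beta_k$ for some $j,k\ne i$, that is, $\partial_{e^*}h_{jk}(z)>0$.

By (4.15), $e^*$ is parallel to $F_j$, and so is $U'$ on $e^*$. The vectors $F_l$, $l\ne i$, are independent. It follows that $\partial_{e^*}U(z)=\beta_jF_j$, with $\beta_j>\beta_k=0$. Consequently

$$\partial_{e^*}(\Psi\circ U)(z)=\beta_j\big(1+2\varepsilon\,U(z)\cdot F_j\big)>0,$$

which contradicts (4.16).

*Step 4: the measure $\mu$.* Let $i\in\mathcal I$. On the open set $\{p_i>0\}$ we now have $U=p_iF_i$ and $p_i=h_{ij}$ for $j\in\mathcal I\setminus\{i\}$. Thus $p_i'\neq0$ only on edges parallel to $\mathbf e_i$. The load of $p_i$ is $[v_i]$ on this set and is non-positive on $\{p_i=0\}$. It therefore equals $[v_i]-\mu_i$, where $\mu_i$ is a probability measure supported in $\{p_i=0\}$. Since $p_i-p_j$ has the load $[v_i]-[v_j]$, all the $\mu_i$ coincide. Call their common value $\mu$, and its support $Z$.

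*Step 5: the remaining strings.* Let $k\notin\mathcal I$, and fix $i\in\mathcal I$. By Step 4, $p_iK_i^{-1}f$ is a displacement of $([v_i]-\mu)f$. Add to it the displacement of $([v_k]-[v_i])f$ given by (4.13). We obtain a displacement $r$ of $([v_k]-\mu)f$ with

$$r(v_l)=\delta_{kl}R_kK_k^{-1}f\qquad(l=1,\dots,n).$$

For $g\in\mathbb R^d$, evaluate $\int Kr'\cdot(p_iK_i^{-1}g)'\,dm$ by (2.6) in both possible ways. This gives

$$g\cdot\Big(r(v_i)-\int r\,d\mu\Big)=f\cdot K_i^{-1}g\,\Big(p_i(v_k)-\int p_i\,d\mu\Big)=0.$$

Hence $\int r\,d\mu=0$, and $C\big(([v_k]-\mu)f\big)=R_kK_k^{-1}f\cdot f$ for every $f$. Lemma 4.1 now applies to the load $([v_k]-\mu)\mathbf e_k$ with $c=R_k$.

We conclude that the following holds for every $i=1,\dots,n$:

$$\begin{gathered}[v_i]-\mu\ \text{ has a potential }p_i\text{ with }p_i(v_l)=R_i\delta_{il},\\ \text{and }p_i'\ne0\text{ only on edges parallel to }\mathbf e_i.\end{gathered} \tag{4.17}$$

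*Step 6: conclusion.* Let $\Gamma_i$ be the union of the closed edges on which $p_i'\ne0$. The load of $p_i$ is supported in $\Gamma_i$. Its restriction to each component of $\Gamma_i$ is non-zero and has total mass zero. As the load is positive only at $v_i$, the set $\Gamma_i$ is connected and contains $v_i$ and $Z$. Hence $X(\Gamma_i)\subset\mathbb R\mathbf e_i$.

Since $n\geq3$, for each $i$ there is an $l$ with $\mathbf e_l\not\parallel\mathbf e_i$. Therefore $X=0$ on $Z$, and $Z$ contains no terminal. Moreover $p_i$ is constant on $\Gamma_l$, so $p_i=p_i(v_l)=0$ on $Z$. By the maximum principle, $p_i$ is positive on the component of $G\setminus Z$ containing $v_i$ and vanishes elsewhere. By (4.17) this component contains no other terminal. Thus $G$ splits into arms, with $s_i=a_ip_i$.

Using (2.6), we find

$$\int|\pi'|^2dm=\sum_i\int (s_i')^2dm=\sum_ia_i\rho_i,\qquad \int X'\cdot\pi'\,dm=\sum_i\int s_i'\,(X\cdot\mathbf e_i)'\,dm=\sum_ia_i\rho_i.$$

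Both sums equal $V_S$, and $\int|X'|^2dm=V_G$. This proves (4.12). If $\operatorname{ord}G>1$, then (3.10) and (4.12) give $X'=\pi'$. The two maps agree at the terminals, so $G$ is trivial. □

**Example 4.1.** The assumption $n\ge3$ cannot be dropped in the plane. Let $n=2$, with $\mathbf e_1,\mathbf e_2$ independent. Join $v_1$ to $v_2$ through the point $\rho_1\mathbf e_1+\rho_2\mathbf e_2$, and give the segment parallel to $\mathbf e_i$ the cross-section $a_i$. The two strings of $S$ then occur in the opposite order. The series compliance $R_1K_1^{-1}+R_2K_2^{-1}$ and the volume are unchanged. This non-trivial inclusion has order at least two.

**Remark 4.1.** Under the assumptions of Theorem 4.1, a network with the static response of $S$ cannot join two terminals by a path that avoids the origin. This excludes the star–triangle and star–mesh transformations, however small $|\kappa-\kappa^\perp|>0$ may be.

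## 5. ISOTROPIC STRINGS AND THE POLYGON INEQUALITY

Let $\kappa=\kappa^\perp$. After rescaling the frequency we may take $K=I$. The components of the displacement decouple, so we regard $\Lambda^G$ as a scalar map and apply it componentwise to vector data. We write $E(\xi,\zeta)=\int\xi'\cdot\zeta'\,dm$ and $E(\xi)=E(\xi,\xi)$. In this section we assume

$$2\max_ia_i\le\sum_ia_i . \tag{5.18}$$

Equivalently, there is a closed, possibly degenerate, polygon with sides $a_i$. We may thus choose unit vectors $f_i\in\mathbb R^2$ with $\sum_ia_if_i=0$. They need not be related to the directions $\mathbf e_i$.

Products of terminal data are taken entrywise, so that for example $\rho^3f=(\rho_i^3f_i)_i$. Put

$$h=H(\rho f),\qquad q=H(\rho^2/2),\qquad \tau=\mathcal G1,\qquad w=q-\tau.$$

The function $\tau$ is the torsion function; its appearance in the expansion of the Steklov–Poincaré map is known, see e.g. Mugnolo [17]. We have $w''=1$ on each edge and $E(w,\zeta)=-\int\zeta\,dm$ whenever $\zeta$ vanishes at the terminals. Hence, for any $\xi$ with terminal values $\psi$,

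$$E(w,\xi)=\tfrac12\Lambda_0^G(\rho^2,\psi)-\Lambda_1^G(1,\psi)-\int\xi\,dm. \tag{5.19}$$

On $S$ we have $h=xf_i$ on the $i$-th edge and $w=x^2/2$.

The next identity expresses a combination of boundary data as a sum of squares. Its test function $|h|^2h$ is a radial field of the kind used in the monotonicity formula for stationary networks, see Allard and Almgren [1].

**Lemma 5.1.** *Let*

$$\Theta(G)=\Lambda_2^G[1]-\Lambda_1^G(1,\rho^2)+\tfrac14\Lambda_0^G[\rho^2]+\Lambda_1^G[\rho f]-\tfrac13\Lambda_0^G(\rho f,\rho^3f).$$

*Then, with $h\wedge h'=\det(h,h')$,*

$$-\Theta(G)=E\big(\tfrac12|h|^2-w\big)+\frac13\int(h\wedge h')^2\,dm. \tag{5.20}$$

*In particular, $\Theta(S)=0$.*

*Proof.* The function $h$ is harmonic off the terminals, and $|h|^2h$ has the terminal values $\rho^3f$. Therefore

$$\Lambda_0^G(\rho f,\rho^3f)=E(h,|h|^2h)=\int\big(3(h\cdot h')^2+(h\wedge h')^2\big)dm.$$

Put $\Phi(\xi)=E(\xi)+2\int\xi\,dm$. By (2.5),

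$$\Theta(G)=-\int\tau\,dm+\Phi(q)-\Phi\big(\tfrac12|h|^2\big)-\frac13\int(h\wedge h')^2dm.$$

If $\xi$ agrees with $w$ at the terminals, then $\Phi(\xi)=\Phi(w)+E(\xi-w)$. Apply this to $\xi=q$ and to $\xi=|h|^2/2$, and use $E(\tau)=\int\tau\,dm$. This gives (5.20). On $S$ both terms on its right-hand side vanish. □

**Theorem 5.1.** *Let the material be isotropic and let (5.18) hold. For any inclusion $G$ the following are equivalent:*

1. $\operatorname{ord}G>3$;
2. *$G$ is a cover of $S$;*
3. $\Lambda^G=\Lambda^S$, *that is,* $\operatorname{ord}G=\infty$.

*Proof.* By Lemma 2.1 and Theorem 3.1, we need only show that the first statement implies the second.

By (3.10) we have $\Theta(G)=\Theta(S)=0$. Lemma 5.1 gives $w=|h|^2/2$ and $h\wedge h'=0$. Since $h$ is affine on each edge, $|h'|^2=w''=1$. So on each edge $h$ moves at unit speed along a line through the origin.

Put $s=|h|$. This function has finitely many zeros and satisfies $|s'|=1$. After subdivision it is affine on each edge. The Kirchhoff condition for $w=s^2/2$ shows that $s$ is harmonic on $\{s>0\}$ away from the terminals. By the maximum principle, every component of $\{s>0\}$ contains a terminal.

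We next separate the terminals. Let $\beta\in\mathbb R^n$ satisfy $\sum_ia_i\beta_i=0$, and put $g=H(\beta\rho)$. Expanding the square and using $w'=ss'$ and $|s'|=1$, we obtain

$$\int(sg'-gs')^2dm=E(g,s^2g)-2E(w,g^2)+\int g^2dm. \tag{5.21}$$

The first term on the right is $\Lambda_0^G(\beta\rho,\beta\rho^3)$, and the last is $-\Lambda_1^G[\beta\rho]$. By (5.19),

$$E(w,g^2)=\tfrac12\Lambda_0^G(\rho^2,\beta^2\rho^2)-\Lambda_1^G(1,\beta^2\rho^2)+\Lambda_1^G[\beta\rho].$$

So the integral (5.21) is determined by $\Lambda_0^G=\Lambda_0^S$ and $\Lambda_1^G=\Lambda_1^S$. The same calculation is valid on $S$, where $s=x$, $g=\beta_ix$, and the integral is zero. It is therefore zero on $G$.

It follows that $g/s$ is constant on each component of $\{s>0\}$. Its value at $v_i$ is $\beta_i$, and the $\beta_i$ may be chosen pairwise distinct. Hence there are exactly $n$ components $G_i$, with $v_i\in G_i$. Let $s_i$ equal $s$ on $G_i$ and zero elsewhere. Then $g=\sum_i\beta_is_i$ for every admissible $\beta$.

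The load of $s_i$ has the form $b_i[v_i]-a_i\mu_i$, where $\mu_i\ge0$ is supported in $\{s=0\}$. On the other hand, $D_0=0$ shows that the load of $g$ is $\sum_ia_i\beta_i[v_i]$. Comparing the two, we get $b_i=a_i$, and $\sum_ia_i\beta_i\mu_i=0$ whenever $\sum_ia_i\beta_i=0$. Thus all $\mu_i$ equal one measure $\mu$. It is a probability measure because loads have total mass zero. Hence $G$ is a cover. □

A junction is *balanced* if $\sum_ia_i\mathbf e_i=0$, that is, if it is in equilibrium under a uniform tensile stress. This implies (5.18). For such junctions the placement itself is a useful trial field, as in the stiffness bounds of Gurtner and Durand [12].

**Corollary 5.1.** *At a balanced junction of isotropic strings, every non-trivial inclusion has order one or three.*

*Proof.* Let $\operatorname{ord}G>1$. On $S$ the placement is harmonic, so

$$\Lambda_0^G[\rho\mathbf e]=\Lambda_0^S[\rho\mathbf e]=V_S=V_G=E(X).$$

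Thus $X$ is the minimizer $H(\rho\mathbf e)$ on $G$ as well, and its load is $\sum_ia_i\mathbf e_i[v_i]$. The function $|X|^2/2$ then has second derivative one and satisfies the Kirchhoff condition off the terminals. It therefore equals $w$. Integration by parts gives

$$E(w,\xi)=\sum_ia_i\rho_i\,\xi(v_i)-\int\xi\,dm.$$

Comparison with (5.19) shows that $\Lambda_1^G(1,\cdot)$ is determined by $\Lambda_0^G$, through a formula that also holds for $S$. Hence $D_1\Pi=0$ and $\operatorname{ord}G\ge3$.

If the order exceeds three, then $G$ is a cover. Since the junction is balanced, $\pi$ has the load $\sum_ia_i\mathbf e_i[v_i]$. It also has the same terminal values as $X$. So $\pi=X$, and $G$ is trivial. □

**Example 5.1.** Consider a balanced junction of isotropic strings with $n\ge3$, and put $c_i=a_i/\rho_i$. Join every pair of terminals by a straight string of cross-section

$$a_{ij}=\frac{c_ic_j}{\sum_lc_l}\,|\rho_i\mathbf e_i-\rho_j\mathbf e_j|.$$

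This is the star–mesh transformation, so $D_0=0$. There are no interior vertices, hence $V_G=E(X)=\Lambda_0^G[\rho\mathbf e]=V_S$. The inclusion does not lie on $S$, so it is not trivial. By Corollary 5.1 its order is exactly three.

**Example 5.2.** For the three-star with angles of $120^\circ$ and $a_i=\rho_i=1$, Example 5.1 gives an equilateral triangle of cross-section $1/\sqrt3$. The eigenvalues of the two Steklov–Poincaré maps are as follows.

| | constant data | data with sum zero |
|---|---|---|
| star | $-\lambda-\lambda^2/3+O(\lambda^3)$ | $1-\lambda/3+O(\lambda^2)$ |
| triangle | $-\lambda-\lambda^2/4+O(\lambda^3)$ | $1-\lambda/2+O(\lambda^2)$ |

Thus $\Theta(G)=\frac14-\frac12=-\frac14$. This agrees with (5.20), since the triangle has volume $3$ and its sides are at distance $\frac12$ from the origin. The first two topological derivatives vanish for all boundary data. By Theorem 4.1, the first derivative is non-zero as soon as $\kappa\ne\kappa^\perp$.

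## 6. A JUNCTION WITH A DOMINANT STRING

We keep $K=I$ and the scalar notation, and suppose that (5.18) fails. After relabelling,

$$a_1>a_2+\dots+a_n . \tag{6.22}$$

For $N\ge0$, let $\mathcal X_N$ be the space of tuples $(\Lambda_0,\dots,\Lambda_N)$ of symmetric $n\times n$ matrices with $\Lambda_01=0$. Each inclusion defines a point $j_NG=(\Lambda_0^G,\dots,\Lambda_N^G)$ of $\mathcal X_N$. Let $\mathcal C_N$ be the set of these points.

Multiplying all cross-sections by a positive constant multiplies $\Lambda^G$ by that constant. Gluing two inclusions at their terminals adds their maps. Hence $\mathcal C_N$ is a convex cone. It is here that we use the freedom to let edges cross or overlap.

**Theorem 6.1.** *Let the material be isotropic and let (6.22) hold. Then $j_NS$ is an interior point of $\mathcal C_N$ in $\mathcal X_N$, for every $N$.*

*Moreover, let $\nu\ge1$ and let $G_0$ be any inclusion. For all sufficiently small $\varepsilon>0$ there is an inclusion of order exactly $\nu$ which contains $G_0$, with its cross-sections multiplied by $\varepsilon$.*

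*Proof.* Suppose that $j_NS$ is not an interior point. By convexity there is a linear functional $\mathcal L\neq0$ on $\mathcal X_N$ with

$$\mathcal L(j_NG)\ge\mathcal L(j_NS)\qquad\text{for all inclusions }G. \tag{6.23}$$

Extend $\mathcal L$ linearly to all power series in $\lambda$ whose coefficients are quadratic forms on $\mathbb R^n$, in such a way that it vanishes on multiples of $\lambda^{N+1}$. Write $Q\equiv\tilde Q$ if $\mathcal L(\lambda^lQ)=\mathcal L(\lambda^l\tilde Q)$ for all $l\ge0$. This relation is preserved under multiplication by scalar power series.

Put $\lambda=k^2$. The solution on $S$ with terminal data $\phi$ is

$$r_i(x)=c\cos kx+g_i\frac{\sin kx}k,\qquad\sum_ia_ig_i=0.$$

Here $c$ and the $g_i$ are linear forms in $\phi$, analytic in $\lambda$. For small $\lambda$, the map $\phi\mapsto(c,g)$ is an isomorphism onto $\{\sum_ia_ig_i=0\}$. At $\lambda=0$ the datum $\phi=1$ corresponds to $(c,g)=(1,0)$. It follows that $\mathcal X_N$ is spanned by the truncations of

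$$\lambda^lg_ig_j,\qquad\lambda^{l+1}cg_i,\qquad\lambda^{l+1}c^2\qquad(l\ge0). \tag{6.24}$$

We show that $\mathcal L$ vanishes on all of these, using two perturbations of $S$. Each adds $\eta$ times a bounded quadratic form to the energy in (2.4). The perturbed map is jointly analytic in $(\eta,\lambda)$ near zero. Its derivative in $\eta$ at zero is the added form evaluated at $r$.

First multiply the cross-section on the part $[0,x]$ of the $i$-th edge by $1+\eta$. Both signs of $\eta$ are allowed, so (6.23) shows that $\mathcal L$ annihilates $\int_0^x\big((r_i')^2-\lambda r_i^2\big)$. Differentiating in $x$, we obtain

$$\mathcal L\big((g_i^2-\lambda c^2)\cos2kx-2cg_i\,k\sin2kx\big)=0,\qquad0<x<\rho_i.$$

The left-hand side is a polynomial in $x$. Its even and odd coefficients give

$$g_i^2\equiv\lambda c^2,\qquad\lambda cg_i\equiv0. \tag{6.25}$$

Next let $0<x<\min_l\rho_l$. Join the points $x\mathbf e_i$ and $x\mathbf e_j$ of $S$ by a new string of length $2x$ and cross-section $\eta>0$. It consists of two straight edges meeting at $x(\mathbf e_i+\mathbf e_j)$. The case $i=j$ is allowed. Minimizing over the interior of the new string adds $\eta W_{ij}$ to the energy, where

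$$W_{ij}=\frac k2\cot kx\,\big(r_i(x)-r_j(x)\big)^2-\frac k2\tan kx\,\big(r_i(x)+r_j(x)\big)^2.$$

By (6.23), $\mathcal L(W_{ij})\ge0$. With $\theta=k^{-1}\tan kx$, substitution gives

$$W_{ij}=\frac\theta2\Big(\big((g_i-g_j)^2-4\lambda c^2\big)\cos^2kx-(g_i+g_j)^2\sin^2kx-2c(g_i+g_j)\,k\sin2kx\Big).$$

By (6.25), the last term is equivalent to zero and $4\lambda c^2\equiv2g_i^2+2g_j^2$. Therefore

$$W_{ij}\equiv-\frac\theta2(g_i+g_j)^2. \tag{6.26}$$

Put $\gamma_{ij}=\mathcal L(\theta g_ig_j)$. By (6.25), the diagonal entries have a common value $\gamma$. From (6.26) and $\sum_ja_jg_j=0$ we get

$$\gamma_{ij}\le-\gamma,\qquad\sum_ja_j\gamma_{ij}=0.$$

Taking $i=j$ in the inequality gives $\gamma\le0$. Taking $i=1$ in the identity gives

$$0\le\gamma\,(a_1-a_2-\dots-a_n).$$

So $\gamma=0$ by (6.22). All $\gamma_{ij}$ are now non-positive and have vanishing weighted row sums. Hence they are all zero.

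This holds for every small $x>0$, and all odd Taylor coefficients of the tangent are non-zero. Thus $g_ig_j\equiv0$. Together with (6.25), this shows that $\mathcal L$ vanishes on (6.24). This contradiction proves the first assertion.

For the second, take $N=\nu$ and choose $\Delta\in\mathcal X_N$ with just one non-zero entry. If $\nu=2l+1$, let $\Delta_l=\Pi^\perp$. If $\nu=2l$, let $\Delta_l=1\otimes y+y\otimes1$, where $0\ne y\perp1$. For small $\varepsilon$ there is an inclusion $G_1$ with

$$j_NG_1=j_NS+\varepsilon(\Delta-j_NG_0).$$

Glue $G_1$ to the copy of $G_0$ whose cross-sections are multiplied by $\varepsilon$. The result satisfies $(D_0,\dots,D_N)=\varepsilon\Delta$. By Theorem 3.1 its order is $\nu$. □

**Corollary 6.1.** *At a junction of isotropic strings, the finite orders of inclusions are bounded if and only if (5.18) holds. In that case they are at most three.*

**Example 6.1.** At a three-star with cross-sections $(a,1,1)$, three derivatives decide whether an inclusion is invisible at all orders, provided that $a\le2$. For every $a>2$, no finite number of derivatives suffices. The threshold does not depend on the angles between the strings.

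## 7. OTHER FUNCTIONALS AND MATERIALS

**Remark 7.1.** The terminal displacements for $G$ and $S$ differ by $(Q_G^{-1}-Q_S^{-1})Bu$. By (3.8), an inclusion of order $\nu$ therefore changes the displacement in the outer strings by $O(\delta^\nu)$, and this rate is attained for some $u$. In particular, it changes any smooth tracking functional supported away from the node by $O(\delta^\nu)$.

**Remark 7.2.** The proof of Theorem 5.1 does not use the placement. The theorem therefore holds for abstract metric graphs with weighted Kirchhoff conditions. It also covers isotropic strings of different materials. An edge of length $\ell$, stiffness $b$ and mass density $\varrho$ is equivalent, by a change of variable, to an edge of length $\ell\sqrt{\varrho/b}$ and weight $\sqrt{b\varrho}$. Condition (5.18) is then the polygon inequality for the impedances.

**Remark 7.3.** In dimensions two and three, the only anisotropic junctions of degree at least three not covered by Theorem 4.1 are those with three non-coplanar edges. Such a junction cannot be in equilibrium under tension without a force at its node. We do not determine the possible orders in that case, nor for strings with two different transverse stiffnesses.
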